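# The Value of a Polyhedral Relaxation: Sharp Rates for Learning a Hidden Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much a known relaxation helps in learning a hidden convex feasible set from feasible decisions. We find the minimax error for every relaxation, volume gap and sample size, up to constants depending only on the dimension. It is attained by a classifier that ignores either the data or the relaxation, so synthetic infeasible points cannot improve the rate. For a tight polyhedral relaxation, we determine the exact asymptotic worst-case error of the convex hull and the hidden sets that attain it. This also gives the sharp asymptotic maximum of affine surface area among convex bodies that nearly fill a polytope.

## 1 Introduction

Recovering a convex set from points inside it is a classical problem in stochastic geometry (Rényi and Sulanke, 1963) and statistics (Mammen and Tsybakov, 1995). In data-driven optimization, it appears when hidden constraints must be learned from past decisions.

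The standard estimator is the convex hull of $N$ uniform points in a body $K\subset\mathbb R^n$. Its expected missed volume has the order of the wet part of $K$ (Bárány and Larman, 1988; see Pafis, 2026, for log-concave measures). For a polytope, the error is asymptotically proportional to the number of flags times $N^{-1}\log^{n-1}N$ (Bárány and Buchta, 1993). For any fixed body, the coefficient of $N^{-2/(n+1)}$ is given by affine surface area (Schütt, 1994). Products of balls have intermediate rates (Besau et al., 2024). Over all bodies, ellipsoids are the worst case (Groemer, 1974), and no estimator improves on $N^{-2/(n+1)}$ (Mammen and Tsybakov, 1995; Brunel, 2016).

These results concern one fixed body or all bodies at once. We study the bodies that nearly fill a known polytope, for which we know of no earlier worst-case analysis.

### 1.1 Motivating task

Chan et al. (2020) consider a hidden feasible set inside a known polyhedral relaxation $\mathcal X$. They augment the feasible data with points sampled from the complement of $\mathcal X$ and train a classifier. Their guarantee does not cover the band between the two sets, so they test it by experiments that vary the tightness of the relaxation and the amount of data.

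We ask the question behind those experiments. If the band occupies at most a fraction $\delta$ of the relaxation, how well can it be learned from $N$ feasible decisions, and which hidden sets are hardest?

### 1.2 Contributions

Theorem 1 gives the minimax error for every convex relaxation, both in volume and in the balanced error that corresponds to the tests of Chan et al. (2020). For a polytope with $F$ flags and small $\delta$, the volume error has order
$$\delta\,\min\left\{1,\ \left(\frac{F\log^{n-1}(1/\delta)}{N\delta}\right)^{2/(n+1)}\right\}.$$
Tightness therefore improves on the classical minimax rate. However, once the data help at all, the convex hull achieves this order without knowing the relaxation.

Theorem 2 is our main result. It shows that the worst-case error of the hull is
$$(1+o(1))\,\frac SN\,\Psi\!\left(\frac{N\delta}{S}\right),\qquad S=\frac{F\log^{n-1}\min\{N,1/\delta\}}{n!\,(n-1)!},$$
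as $\delta\to0$ and $N\to\infty$ at arbitrary relative speeds. The function $\Psi$ depends only on $n$, and one explicit hidden set is asymptotically hardest for all sample sizes simultaneously. The case $\delta=0$ is the flag asymptotic of Bárány and Buchta (1993).

The opposite extreme gives the sharp growth of affine surface area near a polytope (Corollary 1). Upper semicontinuity (Lutwak, 1991) gives convergence to zero without a rate. Giladi et al. (2020) study the maximum over convex subsets without a volume constraint. The closest result we know is planar: Marckert and Morin (2025) show that hyperbolas optimize a trade-off between area and affine length in a triangle.

We use cap coverings from Bárány and Larman (1988), flag simplices as in Schütt (1991), and the convexity behind shadow systems (Rogers and Shephard, 1958; Groemer, 1974). The main new step is to average the hidden boundary over the approximate diagonal symmetries of the polytope at each flag.

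## 2 Preliminaries

Let $n\ge2$ and $\alpha=2/(n+1)$, and write $|\cdot|$ for volume. The relaxation $\mathcal X$ is a convex body with $|\mathcal X|=1$. For $0\le\delta\le1/2$, the hidden set belongs to
$$\mathcal K_\delta=\{K\subseteq\mathcal X \text{ a convex body}:\ |\mathcal X\setminus K|\le\delta\}.$$
The data are $N$ independent uniform points of $K$, with convex hull $K_N$. Put
$$p(x)=\mathbb P\{x\in K\setminus K_N\},\qquad H(\delta,N)=\sup_{K\in\mathcal K_\delta}\mathbb E|K\setminus K_N|.$$

A *classifier* outputs a measurable set $D\subseteq\mathcal X$ using $\mathcal X$, $\delta$, the data and independent randomness. This includes training on any number of points sampled from the complement. The two minimax errors are
$$\mathcal R_{\rm vol}=\inf_D\sup_{K\in\mathcal K_\delta}\mathbb E|D\triangle K|,\qquad
\mathcal R_{\rm bal}=\inf_D\sup_{K\in\mathcal K_\delta}\frac12\,\mathbb E\left[\frac{|K\setminus D|}{|K|}+\frac{|D\setminus K|}{|\mathcal X\setminus K|}\right],$$
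with $0/0=0$. In Sections 2 and 3, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $n$.

A *cap* is the intersection of $\mathcal X$ with a closed half-space. The *depth* $d(x)$ is the least volume of a cap containing $x$. The *wet part* $\{d\le s\}$ has volume $v(s)$, and $v(s)\ge s$ for $s\le1$. By separation,
$$\{d>\delta\}\subseteq K\quad\text{for every }K\in\mathcal K_\delta. \tag{1}$$

For $x\in\operatorname{int}\mathcal X$, let $B_x=(\mathcal X-x)\cap(x-\mathcal X)$, with associated norm $\|\cdot\|_x$. The *Macbeath regions* are $M(x,\epsilon)=x+\epsilon B_x$. Convexity gives
$$(1-\epsilon)B_x\subseteq B_z\subseteq(1+\epsilon)B_x\quad\text{for } z\in M(x,\epsilon),\ \epsilon<1. \tag{2}$$

We use four standard facts (Bárány and Larman, 1988; Bárány, 2008).

- **(P1)** $|B_x|\asymp d(x)$.
- **(P2)** $v(2s)\lesssim v(s)$.
- **(P3)** For $0<s\le1$, there are caps $C_i$ and disjoint convex sets $C_i'\subseteq C_i$, all of volume $\asymp s$, with $\bigcup C_i'\subseteq\{d\le s\}\subseteq\bigcup C_i$. Their number is therefore $\asymp v(s)/s$.
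- **(P4)** $\mathbb E|K\setminus K_k|\lesssim(k+1)^{-\alpha}|K|$ for every convex body $K$ and $k\ge0$.

## 3 Learning from a relaxation and feasible data

We first bound the error of the hull in a region by the volume of the band nearby.

**Lemma 1.** *Let $K\in\mathcal K_\delta$. Every convex body $Q$ satisfies*
$$\int_Qp\lesssim|Q|^{1-\alpha}N^{-\alpha}. \tag{3}$$
*If $\mathcal A\subseteq\operatorname{int}\mathcal X$ is measurable and $\mathcal A^+=\bigcup_{x\in\mathcal A}\operatorname{int}M(x,1/2)$, then*
$$\int_{\mathcal A}p\lesssim\int_{\mathcal A^+\setminus K}(Nd)^{-\alpha}+\int_{\mathcal A^+}e^{-cNd}. \tag{4}$$

*Proof.* The number $k$ of data points in $Q\cap K$ is binomial, and $\mathbb E(k+1)^{-1}\le(N|Q\cap K|)^{-1}$. Applying (P4) to $Q\cap K$ and using Jensen's inequality proves (3).

Now let $Q$ be symmetric about $z$, with dilations taken about $z$. We claim that
$$\int_Qp\lesssim|2Q\setminus K|\,(N|Q|)^{-\alpha}+|Q|e^{-cN|Q|}. \tag{5}$$
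If some $x\in\frac32Q$ lies outside $K$, then at least half of $x+\frac12(Q-z)\subseteq2Q$ lies outside $K$. Thus $|2Q\setminus K|\gtrsim|Q|$, and (3) gives (5).

Otherwise, $x+\frac12(Q-z)\subseteq K$ for every $x\in Q$. Given $k$ data points in this symmetric set, their hull misses $x$ with probability $2^{1-k}\sum_{i<n}\binom{k-1}{i}\lesssim(2/3)^k$ (Wendel, 1962). Averaging over $k$ gives $p(x)\lesssim e^{-cN|Q|}$, which proves (5).

Choose a maximal family of points $x_i\in\mathcal A$ with disjoint regions $M(x_i,1/20)$. By (2), the sets $Q_i=M(x_i,1/4)$ cover $\mathcal A$. The sets $2Q_i$ have bounded overlap, because $z\in2Q_i$ implies that $M(x_i,1/20)$ lies in $z+2B_z$ and has volume $\gtrsim|B_z|$. Also $d\asymp|Q_i|$ on $2Q_i$. Summing (5) proves (4). □

For $\delta>0$, let $t=\inf\{s:v(s)\ge\delta\}$. Then $0<t\le\delta$ and $v(t/2)<\delta\le v(t)$, so $v(t)\asymp\delta$.

**Theorem 1.** *For every relaxation $\mathcal X$, every $0<\delta\le1/2$ and every $N\ge1$,*
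$$H(\delta,N)\asymp\begin{cases}v(1/N),&N\le1/t,\\ \delta\,(Nt)^{-\alpha},&N\ge1/t,\end{cases}$$
*and*
$$\mathcal R_{\rm vol}\asymp\min\{\delta,H(\delta,N)\},\qquad\mathcal R_{\rm bal}\asymp\min\{v(\delta),H(\delta,N)\}.$$

*Proof.* **Upper bounds.** Let $s=\max\{t,1/N\}$. By (P3) and (3), the integral of $p$ over $\{d\le s\}$ is $\lesssim v(s)(Ns)^{-\alpha}$. For $\mathcal A=\{d>s\}$, we have $d\gtrsim s$ on $\mathcal A^+$. Hence (4) and (P2) give
$$\int_{\mathcal A}p\lesssim\delta(Ns)^{-\alpha}+\sum_{j\ge0}v(2^js)e^{-c2^jNs}\lesssim v(s)(Ns)^{-\alpha}.$$
This is the upper bound on $H$. The classifier $K_N$ has both errors at most $H$. The classifier $\mathcal X$ has volume error at most $\delta$. By (1), the classifier $\{d>\delta\}$ has balanced error at most $v(\delta)$.

**A curved hidden set.** Let $\phi(x)=|Y_x|$, where $Y_x=(\mathcal X-x)^\circ$. Up to a factor, $\log\phi$ is the universal barrier of Nesterov and Nemirovskii (1994). With $h_{\mathcal X}$ the support function, differentiating $n!\,\phi(x)=\int e^{\langle x,y\rangle-h_{\mathcal X}(y)}dy$ gives
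$$D^k\phi(x)[h,\dots,h]=\frac{(n+k)!}{n!}\int_{Y_x}\langle y,h\rangle^k\,dy.$$

The polar of $B_x$ is $\operatorname{conv}(Y_x\cup-Y_x)$, whose volume is $\asymp|Y_x|$. John's theorem and (P1) therefore give $\phi\asymp1/d$. Moreover, $\|h\|_x=\max_{y\in Y_x}|\langle y,h\rangle|$. If $y_0$ attains this maximum, then $|\langle y,h\rangle|\ge\|h\|_x/2$ on $\frac34y_0+\frac14Y_x$. Thus $D^2\phi(x)[h,h]\asymp\phi(x)\|h\|_x^2$.

Put $\psi_x=D\phi(x)/\phi(x)$. By (2) and Taylor's formula,
$$\frac{\phi(x+h)}{\phi(x)}-1-\psi_x(h)\asymp\|h\|_x^2\qquad(\|h\|_x\le1/2). \tag{6}$$
The dual norm of $\psi_x$ is at most $n+1$. If it is below a small constant, (6) forces the convex function $\phi$ to attain its minimum in $M(x,1/2)$. In that case $d(x)\asymp\max d\asymp1$. So the dual norm is $\asymp1$ whenever $d(x)$ is sufficiently small.

Let $\tau=c_1t$ for a small constant $c_1$. Assume $N\ge C/t$ with $C$ large, so that $\rho=(Nt)^{-1/(n+1)}$ is small. Each set $C_i'$ in (P3) at level $\tau$ contains an ellipsoid of volume $\asymp\tau$, and the concentric half-size ellipsoid has depth $\gtrsim\tau$. Hence $W=\{c\tau\le d\le\tau\}$ has volume $\gtrsim v(\tau)\gtrsim\delta$.

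On $W$, the values of $\log\phi$ lie in an interval of bounded length. By pigeonhole, there is $\beta\asymp1/\tau$ such that
$$\Sigma=\{x\in W:(1-2\rho^2)\beta\le\phi(x)\le(1-\rho^2)\beta\}$$
has volume $\gtrsim\rho^2\delta$.

Let $B=\{\phi\le\beta\}$. For $x\in\Sigma$, let $C(x)=\{z\in B:\psi_x(z-x)>0\}$. By (6) and convexity, there is a constant $C_1$ such that:

- $C(x)$ is contained in $\{x+h:\|h\|_x\le C_1\rho,\ 0<\psi_x(h)\le4\rho^2\}$;
- $C(x)$ contains $\{x+h:\|h\|_x\le c\rho,\ 0<\psi_x(h)\le c\rho^2\}$;
- $|\psi_x(z-x)|\lesssim\rho^2$ on $\Sigma\cap M(x,4C_1\rho)$.

Comparing $B_x$ with its John ellipsoid gives $|C(x)|\asymp\rho^{n+1}t=1/N$ and $|\Sigma\cap M(x,4C_1\rho)|\lesssim1/N$.

Choose a maximal family $x_1,\dots,x_k\in\Sigma$ with disjoint regions $M(x_i,C_1\rho)$. By (2), the regions $M(x_i,4C_1\rho)$ cover $\Sigma$. The sets $C(x_i)$ are therefore disjoint and have total volume $\gtrsim\rho^2\delta=\delta(Nt)^{-\alpha}$.

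**The volume lower bound.** We use Assouad's argument. For $\omega\subseteq\{1,\dots,k\}$, the set $K^\omega=B\setminus\bigcup_{i\in\omega}C(x_i)$ is compact and convex. Interior points of $\mathcal X$ outside $K^\omega$ have $\phi\ge\beta/2$, and hence depth at most $t/2$ when $c_1$ is small. Thus $K^\omega\in\mathcal K_\delta$.

For $i\notin\omega$, the data law for $\omega\cup\{i\}$ is the law for $\omega$ conditioned on $C(x_i)$ containing no data. That event has probability $\gtrsim1$. Every classifier therefore satisfies
$$\mathbb E_\omega|C(x_i)\setminus D|+\mathbb E_{\omega\cup\{i\}}|C(x_i)\cap D|\gtrsim|C(x_i)|.$$
Averaging over $\omega$ and summing over $i$ gives $\mathcal R_{\rm vol}\gtrsim\delta(Nt)^{-\alpha}$ for $N\ge C/t$. Since $\mathcal R_{\rm vol}$ is non-increasing in $N$, it is $\gtrsim\delta$ for smaller $N$. As $H\ge\mathcal R_{\rm vol}$ and $\mathcal R_{\rm bal}\ge\mathcal R_{\rm vol}/2$, only the lower bounds on $H$ and $\mathcal R_{\rm bal}$ for $N\le1/t$ remain.

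**Small samples.** For $K=\mathcal X$, we have $p\ge(1-d)^N$. Hence $H\ge\frac12v(1/(2N))\gtrsim v(1/N)$.

Finally, let $s=\min\{\delta,1/(2N)\}$, and apply (P3) at a level $cs$ small enough that every $|C_i|\le s$. The closure $K^i$ of $\mathcal X\setminus C_i$ belongs to $\mathcal K_\delta$. If $\mathbb E_{K^i}|D\cap C_i'|\ge|C_i'|/2$ for some $i$, the balanced error at $K^i$ is $\gtrsim1$. Otherwise, for every $i$,
$$\mathbb E_{\mathcal X}|C_i'\setminus D|\ge(1-s)^N\,\mathbb E_{K^i}|C_i'\setminus D|\ge|C_i'|/4.$$
In both cases the worst-case balanced error is $\gtrsim v(s)\gtrsim\min\{v(\delta),v(1/N)\}$. □

Theorem 1 shows that the hull is rate-optimal in balanced error as soon as $N\ge1/\delta$. For a polytope with $F$ flags, Schütt (1991) proved that $v(s)\sim Fs\log^{n-1}(1/s)/(n!\,n^{n-1})$, which gives the rate in Section 1.2. In that case, restricting the hidden set to be a polytope changes nothing, since $K$ can be approximated by polytopes between $K$ and $\mathcal X$.

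## 4 The hardest hidden feasible sets

From now on, $\mathcal X$ is a fixed polytope, constants may depend on it, and $m=n-1$. A *flag* is a chain $f=(G_0\subset\dots\subset G_{n-1})$ of faces with $\dim G_j=j$. There are $F$ flags.

### 4.1 Flag coordinates

For each proper face $G$, fix an affine function $\ell_G$ that is non-negative on $\mathcal X$ and vanishes there exactly on $G$. For example, take the sum of the slacks of the constraints active on $G$. Define
$$w_i^f=c_f\,\ell_{G_{i-1}}\quad(1\le i\le n),\qquad w_0^f=1,\qquad\pi_f=w_1^f\cdots w_n^f.$$
The map $(w_1^f,\dots,w_n^f)$ is invertible, as shown below, and we choose $c_f>0$ so that it preserves volume.

**Lemma 2.** *There are a constant $A>1$ and simplices $\Delta_f$ triangulating $\mathcal X$ with the following properties.*

*(a) On $\Delta_f$, we have $d\asymp\pi_f$, $w_i^f\le Aw_{i-1}^f$, and $w_i^f\lesssim w_i^g$ for every $i$ and every flag $g$.*

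*(b) A point of $\mathbb R^n$ with $0<w_i^f\le w_{i-1}^f/A$ for all $i$ lies in $\operatorname{int}\Delta_f$ and satisfies $\pi_f=\min_g\pi_g$.*

*Proof.* Put $G_n=\mathcal X$, let $o_j$ be the centroid of $G_j$, and let $\Delta_f=\operatorname{conv}(o_0,\dots,o_n)$. These simplices form the barycentric subdivision. With $x_0=1$ and $x_{n+1}=0$, write
$$x=o_0+\sum_{i=1}^nx_i(o_i-o_{i-1})=\sum_{j=0}^n(x_j-x_{j+1})o_j.$$
Then $\Delta_f=\{1\ge x_1\ge\dots\ge x_n\ge0\}$.

We have $\ell_G(o_j)=0$ exactly when $G_j\subseteq G$. So $w_i^f$ is a linear combination of $x_i,\dots,x_n$ with a positive coefficient on $x_i$. Also, $\ell_G\asymp x_j$ on $\Delta_f$, where $j$ is the least index with $G_j\not\subseteq G$. If $\dim G=i-1$, then $j\le i$, with equality only for $G=G_{i-1}$. This proves the coordinate inequalities in (a).

The cap $\{z\in\mathcal X:\sum_iw_i^f(z)/w_i^f(x)\le n\}$ shows that $d(x)\lesssim\pi_f(x)$. Conversely, if $x\in\Delta_f$ and all $|\eta_i|\le c$, then the point with coordinates $(1+\eta_i)x_i$ equals
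$$\sum_{j=0}^n(x_j-x_{j+1})\Big[o_j+\sum_{i=1}^j\eta_i(o_i-o_{i-1})\Big].$$
Each bracket lies in $G_j$, so this point lies in $\mathcal X$. Hence $d(x)\gtrsim x_1\cdots x_n\asymp\pi_f(x)$.

For (b), inverting the triangular system gives $x_i\asymp w_i^f$, with constants independent of $A$ once $A$ is large. Thus $1>x_1>\dots>x_n>0$. If $g\ne f$, some $w_i^g$ is $\gtrsim x_{i-1}$, so $\pi_g\gtrsim A\pi_f$. Taking $A$ large finishes the proof. □

For a given flag, put $\sigma_i=-\log w_i^f$, $s=(\sigma_1,\dots,\sigma_m)$ and $l=\sum_i\sigma_i=-\log\pi_f$. The volume element is $e^{-l}\,ds\,dl$. Call the $n$ differences $\sigma_i-\sigma_{i-1}$ the *gaps*, and let $T(l,b)$ be the set of $s$ for which all gaps at level $l$ are at least $b$. Since $l=\sum_i(n+1-i)(\sigma_i-\sigma_{i-1})$, this is a simplex of volume
$$|T(l,b)|=\frac{\big(l-bn(n+1)/2\big)_+^m}{n!\,m!}. \tag{7}$$

Our candidate for the hardest hidden set is the convex body
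$$K^\delta=\{x\in\mathcal X:\pi_f(x)\ge r\text{ for every flag }f\},$$
where $r=r(\delta)$ is chosen so that $|\mathcal X\setminus K^\delta|=\delta$.

By Lemma 2, a point of $\Delta_f\setminus K^\delta$ has $\pi_f\lesssim r$. A point with all gaps at least $\log A$ lies outside $K^\delta$ exactly when $\pi_f<r$. The remaining points of $\Delta_f$ have $s\in T(l,-\log A)\setminus T(l,\log A)$, a set of volume $O(l^{m-1})$. Integrating (7) gives
$$\delta=(1+o(1))\,\frac{F\,r\log^m(1/r)}{n!\,m!}\qquad(\delta\to0). \tag{8}$$

### 4.2 The crossover function

For $a\ge0$, take a unit-intensity Poisson process in
$$O_a=\{w\in(0,\infty)^n:w_1\cdots w_n\ge a\}.$$
Define $\Psi(a)$ as the expected length of the part of the ray $\{(1,\dots,1,h):h\ge a\}$ that its convex hull misses.

We also need a version for other boundaries. Let $\{(z_i,h_i)\}$ be a unit-intensity Poisson process in $(0,\infty)^m\times(0,\infty)$. Put $Q_R=[1/R,R]^m$ for $R\ge2$, put $Q_\infty=(0,\infty)^m$, and let $\mathbf 1=(1,\dots,1)$. For a continuous convex function $u$ on $Q_R$, set
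$$Z_R(u)=\inf\Big\{\sum_i\xi_i\big(u(z_i)+h_i\big)\Big\}-u(\mathbf 1),\qquad\gamma_R(u)=\mathbb EZ_R(u).$$
The infimum is over finite convex combinations with $z_i\in Q_R$ and $\sum\xi_iz_i=\mathbf 1$.

Since $Z_R$ is an infimum of affine functions of $u$, the functional $\gamma_R$ is *concave*. By Jensen's inequality, it *does not decrease when a convex function is added to $u$*. With $u_0(z)=1/(z_1\cdots z_m)$, the functions $\Psi_R(a)=\gamma_R(au_0)$ are therefore non-negative, concave and non-decreasing. By definition, $\Psi_\infty=\Psi$.

Using the lowest point over each of the $2^m$ boxes into which $\mathbf 1$ divides $Q_2$, we get
$$0\le Z_R(au_0)\le Z_2(au_0)\le2^ma+Y, \tag{9}$$
where $Y$ has exponential tails and does not depend on $a$.

**Lemma 3.** *The function $\Psi$ is continuous on $[0,\infty)$ and satisfies $\Psi(a)\gtrsim1+a^{1-\alpha}$. Moreover, $\Psi_R\to\Psi$ uniformly on $[0,\infty)$.*

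*Proof.* If no Poisson point has coordinate sum below $n$, then $Z_\infty(0)\ge1$. Hence $\Psi(0)>0$. For $a\ge1$, let $\ell$ be the tangent to $u_0$ at $\mathbf 1$. The region $\{a(u_0-\ell)(z)+h<a^{1-\alpha}\}$ has volume $\lesssim a^{1-\alpha}a^{-\alpha m/2}=1$. When it contains no point, $Z_\infty(au_0)\ge a^{1-\alpha}$. This proves the lower bound.

For finite $R$, the function $\Psi_R$ is Lipschitz, and $\Psi_R\downarrow\Psi$. So $\Psi$ is upper semicontinuous. Being also concave and non-decreasing, it is continuous. Dini's theorem gives uniform convergence on compact sets. It remains to show that $\Psi_2(a)-\Psi(a)\to0$ as $a\to\infty$.

Let $e$ be the lower convex envelope of the points $(z_i,u_0(z_i)+h_i/a)$ with $z_i\in Q_2$. Let $B$ be the ball of radius $1/4$ about $\mathbf 1$, and fix a small $\epsilon>0$. With probability at least $1-Ce^{-ca}$, every cell of a fixed fine grid on $Q_2$ contains some $z_i$ with $h_i/a\le\epsilon/2$. On this event, $e\le u_0+\epsilon$ on $B$.

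Let $\ell$ now be an affine function supporting $e$ at $\mathbf 1$, and put $q=u_0-\ell$. Then $q(\mathbf 1)\le0$ and $q\ge-\epsilon$ on $B$. Strong convexity gives a constant $\kappa>0$, independent of $\epsilon$, such that for $z\in\partial B$,
$$q(z)\ge2q\big(\tfrac{z+\mathbf 1}2\big)-q(\mathbf 1)+\kappa\ge\kappa-2\epsilon>0.$$
By convexity, $q>0$ outside $B$. So $\ell$ also lies below every point with $z_i\notin Q_2$, and $Z_\infty(au_0)=Z_2(au_0)$. By (9) and Cauchy–Schwarz, $\Psi_2(a)-\Psi(a)\lesssim(1+a)e^{-ca/2}$. □

### 4.3 The worst-case error

**Theorem 2.** *Let $\theta=\max\{\delta,1/N\}$, $L=\log(1/\theta)$ and $S=FL^{n-1}/(n!\,(n-1)!)$. As $\theta\to0$,*
$$H(\delta,N)=(1+o(1))\,\frac SN\,\Psi\!\left(\frac{N\delta}S\right)=(1+o(1))\,\mathbb E|K^\delta\setminus K^\delta_N|.$$

*Proof.* Put $b=L^{1/3}$ and $T_j=T(L,jb)$. By (7), $F|T_j|=S+O(bL^{m-1})$ for fixed $j$. In the coordinates of each flag, define the column
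$$E_f=\{s\in T_5,\ 0<\pi_f\le\theta e^b\}.$$
It lies in $\operatorname{int}\Delta_f$ by Lemma 2(b). We show that the columns carry almost all the error, bound their contribution by averaging, and check that $K^\delta$ attains the bound. All estimates are uniform in $K\in\mathcal K_\delta$.

**Step 1: the error outside the columns.** Let $\Theta=S/N+\delta^{1-\alpha}(S/N)^\alpha$. Lemma 3 gives $\Theta\lesssim(S/N)\Psi(N\delta/S)$. Since $S\to\infty$, we also have $\theta^{1-\alpha}N^{-\alpha}=o(\Theta)$.

Apply (4) to $\mathcal A=\operatorname{int}\mathcal X\setminus\bigcup_fE_f$. On $\mathcal A^+\cap\Delta_f$ we have $d\asymp\pi_f=e^{-l}$, and we split according to $l$.

Where $l<L-b/2$, the first integral in (4) is $\lesssim\delta(N\theta)^{-\alpha}=o(\Theta)$. Using $e^{-cNd}\lesssim(N\pi_f)^{-2}$, the second is $\lesssim N^{-2}\theta^{-1}e^{-b/2}L^m=o(1/N)$.

Where $l>L+b/2$, both integrands are $\lesssim(N\pi_f)^{-\alpha}$. Their contribution is
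$$\lesssim N^{-\alpha}\int_{L+b/2}^\infty e^{-(1-\alpha)l}\,l^m\,dl=o(\theta^{1-\alpha}N^{-\alpha}).$$

Let $J$ be the remaining part, where $|l-L|\le b/2$. Lemma 2(a) gives $s\in T_{-1}$ on $J$. If $z\in M(x,1/2)$, then $w_i^f(z)/w_i^f(x)\in[1/2,3/2]$, because $w_i^f\ge0$ on $\mathcal X$. So if $z\in J$ had $s\in T_6$, every such $x$ would lie in $E_f$, contradicting $z\in\mathcal A^+$. Therefore
$$\int_J\pi_f^{-1}\le b\,|T_{-1}\setminus T_6|=O(b^2L^{m-1})=o(S).$$
By Hölder's inequality, the first integral over $J$ is $o(\delta^{1-\alpha}(S/N)^\alpha)$. The second is $o(S/N)$, since $e^{-cNd}\lesssim(N\pi_f)^{-1}$. Altogether, $\int_{\mathcal A}p=o(\Theta)$.

**Step 2: reduction to $\gamma_R$.** Let $p_\lambda$ be the analogue of $p$ for a Poisson process of intensity $\lambda$ in $K$. Put $\lambda=N-N^{2/3}$ and $\lambda'=(N+N^{2/3})/|K|$, both of which are $(1+o(1))N$. Coupling the samples and using Poisson tail bounds gives, uniformly on $K$,
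$$p_{\lambda'}-o(1/N)\le p\le p_\lambda+o(1/N). \tag{10}$$

Fix a finite $R$ and a flag $f$. Write $w^f=(y,h)$, where $y=e^{-s}\in(0,\infty)^m$. Points with $s\in T_3$ and $0<\pi_f\le\theta e^{2b}$ have all gaps at least $b$, so they lie in $\operatorname{int}\Delta_f$. By (1), those with $\pi_f\ge C\theta$ lie in $K$.

Within this region, $K$ is therefore the epigraph of the convex function $u(y)=\min\{h:(y,h)\in K\}$, and $0\le u\le C\theta u_0$. The regions below these graphs are disjoint parts of the band. Hence
$$\delta_f:=\int_{\{s\in T_3\}}u(y)\,dy\quad\text{satisfies}\quad\sum_f\delta_f\le\delta. \tag{11}$$

Fix $y$ with $s\in T_4$, and rescale by $(yz,h)\mapsto(z,\lambda h/u_0(y))$, where $yz$ is the coordinatewise product. The intensity becomes one, and $u$ becomes
$$u_y(z)=\lambda\,u(yz)/u_0(y).$$
Let $\Lambda=\lambda\theta e^b$, which tends to infinity. For small $\theta$, we have $u_y\le\Lambda$ on $Q_{2R}$, and the rescaled body contains $\{z\in Q_{2R},\ u_y(z)\le h\le2\Lambda\}$.

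Consider the $2^m$ corner boxes formed as products of $[1/(2R),1/R]$ and $[R,2R]$. With probability at least $1-2^me^{-c_R\Lambda}$, there is a point over each of them with height in $[\Lambda,2\Lambda]$. On this event, the hull contains a point with height in $[\Lambda,2\Lambda]$ over every $z\in Q_R$.

Keep the points over $Q_R$ of height at most $2\Lambda$, and add an independent Poisson process above that height. The result is a unit-intensity process in the epigraph of $u_y$ over $Q_R$. On the event above, each added point lies above a point of the true hull. The length missed by the true hull in $\{\mathbf 1\}\times[u_y(\mathbf 1),\Lambda]$ is then at most $Z_R(u_y)$. Off the event, it is at most $\Lambda$. Its expectation is thus at most $\gamma_R(u_y)+o(1)$.

Choose a smooth function $0\le\chi\le1$ that equals one on $T_5$, is supported in $T_4$, and has first and second derivatives $O(1/b)$. Since $u_0(y)\,dy=ds$,
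$$\int_{E_f}p_\lambda\le\frac1\lambda\int\chi(s)\,\gamma_R(u_y)\,ds+o(S/N). \tag{12}$$

**Step 3: averaging.** Let $V=\int\chi=(1+o(1))S/F$ and $\bar u=V^{-1}\int\chi(s)u_y\,ds$. An integral of infima is at most the infimum of the integrals, so the integral in (12) is at most $V\gamma_R(\bar u)$.

Put $U(s)=u(y)/u_0(y)$ on $T_3$ and $U=0$ elsewhere. Then $U\ge0$ and $\int U=\delta_f$. For $z=e^{-\zeta}\in Q_R$, we have $u_y(z)=\lambda u_0(z)U(s+\zeta)$. Hence
$$\bar u(z)=u_0(z)\,\bar U(\zeta),\qquad\bar U(\zeta)=\frac\lambda V\int\chi(s-\zeta)\,U(s)\,ds.$$

Let $a_f=\lambda\delta_f/V$. Then $0\le\bar U\le a_f$, and the first and second derivatives of $\bar U$ are $O(a_f/b)$. As $D^2u_0$ is positive definite on the compact set $Q_R$,
$$D^2\bar u\preceq(1+C_R/b)\,a_f\,D^2u_0\quad\text{on }Q_R.$$
Thus $(1+C_R/b)a_fu_0-\bar u$ is convex, which gives $\gamma_R(\bar u)\le\Psi_R((1+C_R/b)a_f)$.

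We sum over flags using (11) and the concavity and monotonicity of $\Psi_R$. Since $\Psi_R(\kappa a)\le\kappa\Psi_R(a)$ for $\kappa\ge1$, Step 1, (10) and (12) yield
$$H(\delta,N)\le(1+o(1))\,\frac SN\,\Psi_R\!\left(\frac{N\delta}S\right).$$
This holds for each fixed $R$. By Lemma 3, $\Psi_R/\Psi\to1$ uniformly as $R\to\infty$, which proves the upper bound.

**Step 4: the lower bound.** Take $K=K^\delta$. In the coordinates of each flag, $K$ lies in the closure of $O_r$, and Lemma 2(b) gives $K\cap E_f=O_r\cap E_f$. Extending the Poisson process from $K$ to $O_r$ can only decrease $p_{\lambda'}$ on this set.

The rescaling of Step 2, with $\lambda'$ in place of $\lambda$, maps $O_r$ to $O_a$ with $a=\lambda'r$. The expected missed length in each rescaled fibre of $E_f$ is therefore at least
$$\mathbb E\min\{Z_\infty(au_0),\ \lambda'\theta e^b-a\}=\Psi(a)-o(1),$$
by (9) and $r\le\theta$. Integrating over $T_5$, summing over flags and using (10) gives
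$$\mathbb E|K^\delta\setminus K^\delta_N|\ge(1-o(1))\,\frac SN\,\Psi(Nr).$$
If $\delta\ge1/N$, then (8) gives $r=(1+o(1))\delta/S$. If $\delta<1/N$, both $Nr$ and $N\delta/S$ tend to zero. In either case, $\Psi(Nr)=(1+o(1))\Psi(N\delta/S)$. □

Because Theorem 2 is uniform in $N$, it has a deterministic consequence. The *affine surface area* $\Omega(K)$ is the integral over $\partial K$ of the generalized Gauss curvature raised to the power $1/(n+1)$. Schütt (1994) proved that, for a constant $c_n>0$ and every convex body $K$,
$$\lim_{N\to\infty}N^\alpha\,\mathbb E|K\setminus K_N|=c_n|K|^\alpha\,\Omega(K). \tag{13}$$

**Corollary 1.** *As $\delta\to0$,*
$$\sup_{K\in\mathcal K_\delta}\Omega(K)^{n+1}=(1+o(1))\,n\left(\frac{F}{n!\,(n-1)!}\right)^2\big(\delta\log^2(1/\delta)\big)^{n-1}.$$
*Furthermore, $\Psi(a)\sim c_n\,n^{1/(n+1)}a^{1-\alpha}$ as $a\to\infty$.*

*Proof.* Letting $N\to\infty$ in Theorem 2 and using (13) shows that $\sup_{\mathcal K_\delta}\Omega=(1+o(1))\Omega(K^\delta)$.

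The boundary of $K^\delta$ consists of pieces of the graphs $h=ru_0(y)$, one for each flag. Affine surface area is invariant under volume-preserving affine maps, and $\det D^2u_0=nu_0^{n+1}$. Its element on each piece is therefore
$$\big(\det D^2(ru_0)\big)^{1/(n+1)}dy=n^{1/(n+1)}r^{1-\alpha}\,ds.$$

By Lemma 2(b), the piece for $f$ covers $T(\log(1/r),\log A)$, and these portions are disjoint. Conversely, suppose a point of this piece lies in $\Delta_g$. Then $\pi_f\le\pi_g$, while $w_i^g\lesssim w_i^f$ for every $i$. This forces $w_i^f\asymp w_i^g$, so the piece lies over $T(\log(1/r),-C)$. By (7) and (8),
$$\Omega(K^\delta)=(1+o(1))\,n^{1/(n+1)}S^\alpha\delta^{1-\alpha},$$
where $S$ is evaluated at $\theta=\delta$. This proves the first claim. For the second, substitute this value in (13), compare with Theorem 2 as $N\to\infty$, and then let $\delta\to0$. □

## 5 Two planar examples

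**Polygons.** For $n=2$, the crossover function is an explicit integral. By the Mecke formula, $\Psi(a)$ is the mean number of hull vertices in $O_a$ per unit of $s$. The process is invariant under $(w_1,w_2)\mapsto(e^{-s}w_1,e^sw_2)$, so edges have the same intensity.

The chord with endpoints $\sqrt a\,(e^{-s\mp\rho},e^{s\pm\rho})$ cuts off area $a(\sinh2\rho-2\rho)$. Its cubed length times the invariant measure on lines is $32a^2\sinh^4\!\rho\,ds\,d\rho$. Counting unordered pairs of points by the Blaschke–Petkantschin formula contributes a factor $1/6$. Thus, for $a>0$,
$$\Psi(a)=\frac{16a^2}3\int_0^\infty\sinh^4\!\rho\;e^{-a(\sinh2\rho-2\rho)}\,d\rho.$$
This tends to $2/3$ as $a\to0$ and is asymptotic to $(4/3)^{1/3}\Gamma(5/3)\,a^{1/3}$ as $a\to\infty$. These agree with the polygonal and smooth constants of Rényi and Sulanke (1963).

**A fractional knapsack problem.** In the default experiment of Chan et al. (2020), the hidden set is a triangle and $N=200$. They report an accuracy of about 91% with augmentation. For independent uniform data, the hull misses an expected fraction $\frac2{N+1}\sum_{k\le N}\frac1k$ of a triangle (Buchta, 1984), and it accepts no infeasible point. Its expected balanced accuracy is therefore 97.1% for every relaxation. The comparison is only indicative, since their data come from a Markov chain.

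## 6 Conclusion

A tight relaxation makes a hidden feasible set easier to learn, by an amount governed by its wet part. Up to a dimensional constant, combining the relaxation with data is no better in the worst case than using the better of the two alone. For polytopes, the sets $K^\delta$ are asymptotically hardest for the convex hull, and their error depends on the relaxation only through its number of flags.

Our results hold in fixed dimension and allow arbitrary convex hidden constraints. They leave open the exact minimax constant, and whether augmentation can gain a factor that grows with the dimension.
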